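\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\QR}{Q^{\mathrm{R}}}
\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A short proof of the strict-feedback form\\
for exactly controllable linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gehring has shown that a linear heterodirectional hyperbolic system on an interval can be mapped into strict-feedback form if its velocities are distinct, one boundary is fully actuated, and the reflection matrix at the other has full row rank.
That derivation builds the required triangular structure into the boundary conditions of two sets of backstepping kernel equations and relies on their well-posedness theory.
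This paper gives a short, self-contained proof in which no such structure is imposed on the Volterra kernel.
One contraction argument replaces the in-domain coupling by an unstructured boundary term.
In travel-time coordinates, one convolution per transport direction completes the transformation, and the triangular structure follows from causality and the ordering of the travel times.
The companion result for pure transport equations coupled with a controllable ODE is proved as well.
\end{abstract}

\section{Introduction}

In a system of ordinary differential equations (ODEs)
\begin{equation}
	\dot x_i = f_i(x_1,\dots,x_i)+x_{i+1}, \qquad i=1,\dots,n,
\end{equation}
the input $x_{n+1}=u$ reaches the states one after another, and all other couplings between states point the opposite way.
This is the strict-feedback form, which lets backstepping stabilize one equation at a time \cite{Krstic1995}.
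For hyperbolic partial differential equations (PDEs), backstepping refers to designs based on a Volterra integral transformation \cite{Coron2013,Hu2016,Hu2019}, and the systems involved need not have such a chain structure.

Gehring \cite{Gehring2026} defined a strict-feedback form for linear heterodirectional systems with distinct velocities and one fully actuated boundary.
The main result of \cite{Gehring2026} is that this form can be reached whenever the reflection matrix $Q$ at the unactuated boundary has full row rank.
The derivation, which appears to be the only one available, has two steps.
First, a Volterra transformation replaces the in-domain coupling by boundary terms, with a strictly lower triangular matrix for each transport direction.
Its kernel has to solve two boundary value problems, in which selected entries are reflected via $Q$ and via a right inverse of $Q$.
Their solvability is taken from \cite{Hu2019}.
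Second, a Fredholm transformation of the kind introduced in \cite{Coron2017} moves one boundary term to the other end of the domain.
In both \cite{Coron2017} and \cite{Gehring2026}, this transformation is invertible because its kernel is strictly lower triangular.
For that reason, the triangular structure has to come out of the first step.

The present proof rests on the observation that this preparation is unnecessary.
When each component is parametrized by its own travel time, the Fredholm transformation is a causal convolution.
It is therefore invertible for an \emph{arbitrary} coupling matrix.
Moreover, column $j$ of the resulting matrix vanishes up to the total travel time of component $j$.
Only slower components extend that far, so the matrix is strictly lower triangular automatically.
The same convolution formula handles the other transport direction.
Hence, any Volterra kernel that removes the in-domain coupling will do.
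The two reflected kernel problems and the theorem of \cite{Hu2019} are replaced by one integral equation that does not contain $Q$ and is solved by a plain contraction.

Several ingredients are known.
The target system, the use of a right inverse of $Q$, and the Artstein-type transformation \cite{Artstein1982} for PDE-ODE systems are those of \cite{Gehring2026}.
The existence of a Volterra kernel without reflection conditions can be extracted from \cite{Hu2016,Hu2019} (see \cite{HuOlive2022} and \cite[Thm.~2.1]{HuOliveXin2026}) and has a counterpart in spectral theory \cite{Lunyov2021}.
It is proved in full below.
That proof adapts the integration along characteristics and the weight of \cite{Hu2016,Hu2019}, uses an exponentially weighted norm (cf.\ \cite{Coron2019}), and chooses the limits of integration as in \cite{Beals1984}.
The explicit convolution kernel appears in \cite{Coron2017} for triangular matrices, and cancelling entries of a boundary term by a second transformation is an idea of \cite[Sec.~6]{HuOlive2022}.
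The contribution here is the causality argument and the shorter proof that it permits.
No result from the cited papers is used in the proofs.

\textit{Structure:} Section~\ref{sec:problem} specifies the system and the target form.
The main result, Theorem~\ref{thm:main}, is derived in Section~\ref{sec:trafo}.
Section~\ref{sec:po} treats PDE-ODE systems without in-domain coupling.

\textit{Notation:} For a vector or matrix, $|\cdot|$ is the largest modulus of an entry.
The spaces $L^2$, $L^\infty$ and $H^1$ are understood entrywise.
A piecewise continuous function of one variable has finitely many jumps, and the values of a coefficient at finitely many points are disregarded.
A prime denotes the derivative of a function of one variable.

\section{Problem statement}
\label{sec:problem}

Let $x=\col(x^-,x^+)$ with $x^\pm(z,t)\in\Rset^{n_\pm}$, $n=n_-+n_+$, satisfy
\begin{subequations}
	\label{eq:sys}
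	\begin{align}
		\label{eq:sys-pde}
		\partial_t x(z,t) &= \Lambda(z)\partial_z x(z,t)+A(z)x(z,t) \\
		\label{eq:sys-bc0}
		x^+(0,t) &= Qx^-(0,t) \\
		\label{eq:sys-bc1}
		x^-(1,t) &= Rx^+(1,t)+u(t)
	\end{align}
\end{subequations}
for $z\in[0,1]$ and $t\ge0$, with input $u(t)\in\Rset^{n_-}$.
Here,
\[
	\Lambda=\diag(\lambda_1,\dots,\lambda_n)=\diag(\Lambda^-,-\Lambda^+),
\]
and the diagonal entries $\lambda_i^\pm\in C^1([0,1])$ of $\Lambda^\pm$ are ordered as
\begin{equation}
	\label{eq:order}
	\lambda_1^\pm(z)>\dots>\lambda_{n_\pm}^\pm(z)>0, \qquad z\in[0,1].
\end{equation}
As in \cite{Gehring2026}, the matrix $A$ is piecewise continuous and has zero diagonal, the latter being a matter of scaling.
Solutions are taken to be continuously differentiable in $t$ with values in $L^2$ and continuous in $t$ with values in $H^1$.

\begin{assumption}
	\label{ass:Q}
	$\rank Q=n_+$.
\end{assumption}

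This is the exact controllability condition of \cite{Gehring2026} (see also \cite{Russell1978}).
Put $\QR=Q^T(QQ^T)^{-1}$ and let the columns of $Q^\perp$ be a basis of $\ker Q$.
Then
\begin{equation}
	\label{eq:split}
	x^-(0,t)=\QR Qx^-(0,t)+Q^\perp v(t)
\end{equation}
defines $v(t)\in\Rset^{n_--n_+}$ as a linear function of $x^-(0,t)$.
It is called $\tilde x_2^-(0,t)$ in \cite{Gehring2026} and is absent if $n_-=n_+$.

The task is to find an invertible state transformation that preserves $x(0,t)$, together with a state feedback, such that \eqref{eq:sys} becomes
\begin{subequations}
	\label{eq:sff}
	\begin{align}
		\partial_t\tilde x^+(z,t) &= -\Lambda^+(z)\partial_z\tilde x^+(z,t)+\tilde A_0^+(z)\tilde x^+(1,t) \nonumber\\
		\label{eq:sff-p}
		&\qquad +\tilde B_0^+(z)v(t) \\
		\label{eq:sff-bc0}
		\tilde x^+(0,t) &= Q\tilde x^-(0,t) \\
		\label{eq:sff-m}
		\partial_t\tilde x^-(z,t) &= \Lambda^-(z)\partial_z\tilde x^-(z,t)+A_0^-(z)\tilde x^-(0,t) \\
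		\label{eq:sff-bc1}
		\tilde x^-(1,t) &= \bar u(t)
	\end{align}
\end{subequations}
with strictly lower triangular matrices $\tilde A_0^+$ and $A_0^-$.
This is the strict-feedback form obtained in \cite[Sec.~III-B]{Gehring2026}.

\section{Transformation into strict-feedback form}
\label{sec:trafo}

A Volterra transformation removes $A$, and two convolutions then produce \eqref{eq:sff}.
All three are invertible for the same classical reason.
Consider vector- or matrix-valued functions whose entries are defined on bounded intervals starting at $0$, possibly of different lengths, and are extended by zero.
Call a linear operator $V$ on such functions \emph{causal} if, for some constant $\kappa$ and all $s\ge0$,
\[
	|(Vf)(s)|\le\kappa\int_0^s|f(\sigma)|\,\dd\sigma .
\]

\begin{lemma}[invertibility]
	\label{lem:inv}
	If $V$ is causal, then $I+V$ is boundedly invertible on $L^2$ and $L^\infty$, and $(I+V)^{-1}f$ vanishes on $[0,s_0)$ whenever $f$ does.
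	If $V$ is also compact on $H^1$, then $I+V$ is boundedly invertible on $H^1$.
\end{lemma}

PROOF.
By induction on $m\ge1$,
\[
	|(V^mf)(s)|\le\frac{\kappa^ms^{m-1}}{(m-1)!}\int_0^s|f(\sigma)|\,\dd\sigma .
\]
Thus, the Neumann series converges and preserves vanishing on $[0,s_0)$.
The claim on $H^1$ follows from injectivity and the Fredholm alternative.
\hfill$\square$

In both applications, \eqref{eq:volterra-id} and \eqref{eq:conv-id}, the derivative $(Vf)'$ consists of an integral operator with bounded kernel applied to $f'$, an $L^2$-bounded operator applied to $f$, and bounded functions times boundary values of $f$.
Each of these is compact from $H^1$ to $L^2$, so $V$ is compact on $H^1$.

\subsection{Volterra integral transformation}
\label{sec:volterra}

The first step does not involve the boundary conditions of \eqref{eq:sys}, and it requires no structure of the matrix $G$ that it produces.

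\begin{lemma}[removal of in-domain coupling]
	\label{lem:volterra}
	There are bounded, piecewise continuous $n\times n$ matrices $K(z,\zeta)$, $0\le\zeta\le z\le1$, and $G(z)$ such that
	$(\Kop f)(z)=\int_0^zK(z,\zeta)f(\zeta)\,\dd\zeta$
	belongs to $H^1$ and satisfies
	\begin{equation}
		\label{eq:volterra-id}
		\Lambda(\Kop f)'=\Kop(\Lambda f'+Af)-Af+Gf(0)
	\end{equation}
	for every $f\in H^1$.
\end{lemma}

PROOF.
The rows of \eqref{eq:volterra-id} are independent, so fix a row $i$.
Replacing $(\Lambda,A,G)$ by $(-\Lambda,-A,-G)$ if necessary, assume $\lambda_i>0$.
Let
\[
	M=\Lambda^{-1}A,\qquad \phi_j(z)=\int_0^z\frac{\dd\eta}{\lambda_j(\eta)},\qquad \theta_j=\phi_i-\phi_j .
\]
The velocities are distinct, so $|\theta_j'|\ge c>0$ for all $j\ne i$.
For these $j$, let $\zeta_j\in\{0,1\}$ be the point where $\theta_j$ is largest, and define a piecewise continuous function $d_j$ on $\Rset$ by
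\begin{equation}
	\label{eq:data}
	d_j(\theta_j(z))\,\theta_j'(z)=M_{ij}(z),\qquad z\in[0,1],
\end{equation}
and $d_j=0$ outside the range of $\theta_j$.
Set $\zeta_i=0$ and $d_i=0$.

The unknown is a row vector $L=(L_1,\dots,L_n)$ on
\[
	D=\{(\tau,\zeta)\in\Rset\times[0,1] : r:=\tau-\phi_i(\zeta)\ge0\},
\]
extended by zero outside $D$.
With $\rho=\tau-\phi_j(\zeta)$, it is required to solve
\begin{equation}
	\label{eq:fix}
	L_j(\tau,\zeta)=d_j(\rho)+\int_{\zeta_j}^{\zeta}(LM)_j\bigl(\rho+\phi_j(\eta),\eta\bigr)\,\dd\eta
\end{equation}
on $D$, where $(LM)(\tau,\eta)=L(\tau,\eta)M(\eta)$.
Call $\eta\mapsto(\rho+\phi_j(\eta),\eta)$ a $j$-characteristic.

\textit{Existence.}
Let $\omega=\zeta+2r/c$ and $\|L\|=\sup_De^{-\beta\omega}|L|$, with $\beta>n\sup|M|$.
Consider the complete metric space of all $L$ with $\|L\|<\infty$ for which every $L_j(\tau,\zeta)-d_j(\tau-\phi_j(\zeta))$ is continuous on $D$.

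For such $L$, the integral in \eqref{eq:fix} is continuous on $D$.
Indeed, as $M_{jj}=0$, it involves only entries $L_l$ with $l\ne j$.
Within $D$, these jump only along finitely many $l$-characteristics, each of which meets a $j$-characteristic at most once.
The path of integration also meets the edge $r=0$ at most once if $j\neq i$, and it stays in $D$ if $j=i$.
Hence, dominated convergence applies.

Now let $\eta$ move from $\zeta$ to $\zeta_j$ along the path.
If $j\ne i$, then $r=\rho-\theta_j(\eta)$ decreases at a rate of at least $c$.
If $j=i$, then $r$ is constant and $\eta$ decreases.
In both cases, $\omega$ drops by at least $|\eta-\zeta|$.
The integral operator in \eqref{eq:fix} therefore has norm at most
\[
	n\sup|M|\int_0^\infty e^{-\beta s}\,\dd s=\frac{n\sup|M|}{\beta}<1,
\]
and the contraction principle yields a solution $L$.
The functions
\[
	K_{ij}(z,\zeta)=\frac{L_j(\phi_i(z),\zeta)}{\lambda_j(\zeta)},\qquad G_{ij}(z)=L_j(\phi_i(z),0)
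\]
are bounded, and they are continuous except for jumps along finitely many curves and at finitely many points, respectively.

\textit{Verification.}
Put $\tau=\phi_i(z)$.
Substituting $\rho=\tau-\phi_j(\zeta)$ turns the $j$-th summand of $(\Kop f)_i(z)$ into
\[
	p_j(\tau)=\int_{\theta_j(z)}^{\tau}L_j\bigl(\rho+\phi_j(\zeta),\zeta\bigr)f_j(\zeta)\,\dd\rho,
\]
where $\zeta=\phi_j^{-1}(\tau-\rho)$, so that $\partial_\tau\zeta=\lambda_j(\zeta)$.
By \eqref{eq:fix}, $L_j$ is absolutely continuous along each $j$-characteristic in $D$, with derivative $(LM)_j$ with respect to $\zeta$.
For $j\ne i$, it equals $d_j(\rho)$ on the edge $r=0$, because the path from there to $\zeta_j$ lies outside $D$.
Leibniz' rule gives
\begin{align*}
	p_j'(\tau)&=L_j(\tau,0)f_j(0)-\lambda_i(z)\theta_j'(z)d_j(\theta_j(z))f_j(z)\\
	&\quad+\int_0^z\bigl[(LM)_j(\tau,\zeta)f_j(\zeta)+L_j(\tau,\zeta)f_j'(\zeta)\bigr]\,\dd\zeta .
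\end{align*}
No smoothness in $\rho$ is needed for this.
The integrand is absolutely continuous in $\tau$ and the limits are monotone $C^1$ functions, so the integrated form of the rule follows from Fubini's theorem on the region between the limits.
In particular, $p_j$ is absolutely continuous.

The second term equals $-A_{ij}(z)f_j(z)$, by \eqref{eq:data} if $j\ne i$ and by $A_{ii}=0$ if $j=i$.
As $L$ is row $i$ of $K\Lambda$ and $\dd/\dd\tau=\lambda_i\,\dd/\dd z$, summing over $j$ yields row $i$ of \eqref{eq:volterra-id}.
\hfill$\square$

By Lemma~\ref{lem:inv}, the transformation $\bar x=(I-\Kop)x$ is invertible on $L^2$ and $H^1$, and $\bar x(0,t)=x(0,t)$.
Identity \eqref{eq:volterra-id} says that $(I-\Kop)(\Lambda\partial_zx+Ax)=\Lambda\partial_z\bar x+G\bar x(0,t)$.
Therefore, \eqref{eq:sys-pde} is equivalent to
\begin{equation}
	\label{eq:step1}
	\partial_t\bar x(z,t)=\Lambda(z)\partial_z\bar x(z,t)+G(z)\bar x(0,t).
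\end{equation}

\subsection{Convolution transformations}
\label{sec:conv}

Introduce the travel times $\phi_i^\pm(z)=\int_0^z\dd\eta/\lambda_i^\pm(\eta)$ and $T_i^\pm=\phi_i^\pm(1)$.
By \eqref{eq:order},
\begin{equation}
	\label{eq:times}
	T_1^\pm<\dots<T_{n_\pm}^\pm .
\end{equation}
Parametrize each component by its own travel time,
\begin{equation}
	\label{eq:w}
	w_i^\pm(\phi_i^\pm(z),t)=\bar x_i^\pm(z,t).
\end{equation}
In the first $n_-$ rows of \eqref{eq:step1}, substitute $\bar x^+(0,t)=Q\bar x^-(0,t)$.
In the others, substitute $\bar x^-(0,t)=\QR\bar x^+(0,t)+Q^\perp v(t)$, which follows from \eqref{eq:sys-bc0} and \eqref{eq:split}.
This is the only use of Assumption~\ref{ass:Q} in this section.
The result is
\begin{subequations}
	\begin{align}
		\label{eq:wm}
		(\partial_t-\partial_\tau)w^-&=g^-(\tau)w^-(0,t)\\
		\label{eq:wp}
		(\partial_t+\partial_\tau)w^+&=g^+(\tau)w^+(0,t)+b(\tau)v(t)
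	\end{align}
\end{subequations}
with piecewise continuous matrices $g^\pm$ and $b$ of no particular form.

The two directions are now treated separately, and the superscript is dropped from $w$, $g$ and $T_i$.
Row $i$ of every function of $\tau$ is defined on $[0,T_i]$ and extended by zero.
For a bounded square matrix $k(\tau)$ and $\tau\in[0,T_i]$, let
\begin{align*}
	(k\star w)_i(\tau)&=\sum_j\int_0^\tau k_{ij}(\tau-\sigma)w_j(\sigma)\,\dd\sigma,\\
	k^\sharp_{ij}(\tau)&=k_{ij}(\tau-T_j),
\end{align*}
and write $w(T)$ for the vector with entries $w_j(T_j)$.
The operator $k\star$ acts on matrices column by column.

\begin{lemma}[convolution]
	\label{lem:conv}
	For $w\in H^1$, one has $k\star w\in H^1$, $(k\star w)(0)=0$ and
	\begin{equation}
		\label{eq:conv-id}
		(k\star w)'=k\star w'+k\,w(0)-k^\sharp w(T).
	\end{equation}
	All conclusions of Lemma~\ref{lem:inv} hold for $V=k\star$.
	If $h$ is bounded, then each row of $k\star h$ is continuous on its interval.
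\end{lemma}

PROOF.
The zero extension of $w_j$ has the distributional derivative $w_j'+w_j(0)\delta_0-w_j(T_j)\delta_{T_j}$.
Convolving it with $k_{ij}$ gives \eqref{eq:conv-id}.
The operator $k\star$ is causal because $k$ is bounded, and a convolution of two $L^2$ functions is continuous.
\hfill$\square$

\textit{Transport towards $z=1$.}
In \eqref{eq:wp}, use the coupling matrix itself as the kernel and define $\tilde w$ by
\begin{equation}
	\label{eq:trafo-p}
	w=\tilde w+g\star\tilde w .
\end{equation}
Then $\tilde w(0,t)=w(0,t)$, and \eqref{eq:conv-id} gives
\begin{multline*}
	(\partial_t+\partial_\tau)w-g\,w(0,t)\\
	=(I+g\star)(\partial_t+\partial_\tau)\tilde w-g^\sharp\tilde w(T,t).
\end{multline*}
Hence, \eqref{eq:wp} is equivalent to
\begin{equation}
	\label{eq:res-p}
	(\partial_t+\partial_\tau)\tilde w=a^+\tilde w(T,t)+\tilde b\,v(t),
\end{equation}
where $a^+=(I+g\star)^{-1}g^\sharp$ and $\tilde b=(I+g\star)^{-1}b$.
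Both matrices are bounded.
They are piecewise continuous, since $a^+=g^\sharp-g\star a^+$ and $\tilde b=b-g\star\tilde b$.
Column $j$ of $g^\sharp$ vanishes for $\tau<T_j$, and by Lemma~\ref{lem:inv} so does column $j$ of $a^+$:
\begin{equation}
	\label{eq:supp-p}
	a_{ij}^+(\tau)=0\qquad\text{for }\tau<T_j^+ .
\end{equation}

\textit{Transport towards $z=0$.}
Now let $g$ be the matrix in \eqref{eq:wm}.
Let $\Pi$ be the projection that keeps the entry $(i,j)$ of a matrix function for $\tau\ge T_i-T_j$ and sets it to zero otherwise.
The map $k\mapsto\Pi(k\star g)$ is causal.
By Lemma~\ref{lem:inv}, the equation
\begin{equation}
	\label{eq:k}
	k=\Pi(g+k\star g)
\end{equation}
has a bounded solution, which is piecewise continuous because $k\star g$ is continuous.
Since $k_{ij}$ vanishes below $T_i-T_j$, one has $k^\sharp=0$.
For
\begin{equation}
	\label{eq:trafo-m}
	\tilde w=w+k\star w,
\end{equation}
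identity \eqref{eq:conv-id} thus gives
\[
	(\partial_t-\partial_\tau)\tilde w=(I+k\star)(\partial_t-\partial_\tau)w-k\,w(0,t).
\]
Hence, \eqref{eq:wm} is equivalent to
\begin{equation}
	\label{eq:res-m}
	(\partial_t-\partial_\tau)\tilde w=a^-\tilde w(0,t),
\end{equation}
where $a^-=g+k\star g-k$ is piecewise continuous.
By \eqref{eq:k}, $\Pi a^-=0$, that is,
\begin{equation}
	\label{eq:supp-m}
	a_{ij}^-(\tau)=0\qquad\text{for }\tau\ge T_i^--T_j^- .
\end{equation}

\subsection{Strict-feedback form}

Returning to the variable $z$ gives the main result of \cite{Gehring2026}.

\begin{theorem}[strict-feedback form]
	\label{thm:main}
	Let $\Lambda$ and $A$ be as in Section~\ref{sec:problem} and let Assumption~\ref{ass:Q} hold.
	There is a linear transformation $x\mapsto\tilde x$, bounded and boundedly invertible on $L^2$ and on $H^1$, with $\tilde x(0,t)=x(0,t)$, and there is a bounded linear map $\mathcal F:L^2\to\Rset^{n_-}$ such that, under the feedback
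	\begin{equation}
		\label{eq:feedback}
		u(t)=\bar u(t)-Rx^+(1,t)-\mathcal Fx(\cdot,t),
	\end{equation}
	$x$ solves \eqref{eq:sys} if and only if $\tilde x$ solves \eqref{eq:sff}.
	The matrices $\tilde A_0^+$, $\tilde B_0^+$ and $A_0^-$ are piecewise continuous, and $\tilde A_0^+$ and $A_0^-$ are strictly lower triangular.
\end{theorem}

PROOF.
Set $\tilde x_i^\pm(z,t)=\tilde w_i^\pm(\phi_i^\pm(z),t)$, with $\tilde w^+$ from \eqref{eq:trafo-p} and $\tilde w^-$ from \eqref{eq:trafo-m}.
Each map in the chain $x\mapsto\bar x\mapsto w\mapsto\tilde w\mapsto\tilde x$ is an isomorphism of the respective $L^2$ and $H^1$ spaces and preserves the value at $0$.
In particular, \eqref{eq:sys-bc0} is equivalent to \eqref{eq:sff-bc0}.

Equations \eqref{eq:res-p} and \eqref{eq:res-m} become \eqref{eq:sff-p} and \eqref{eq:sff-m}, where row $i$ of $\tilde A_0^+$, $\tilde B_0^+$, $A_0^-$ is row $i$ of $a^+$, $\tilde b$, $a^-$ at the corresponding $\tau=\phi_i^\pm(z)$.
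If $i\le j$, then $T_i^\pm\le T_j^\pm$ by \eqref{eq:times}.
In this case, \eqref{eq:supp-p} and \eqref{eq:supp-m} cover the whole interval $[0,T_i^\pm)$, which proves strict lower triangularity.

Finally,
\[
	\tilde x_i^-(1,t)-x_i^-(1,t)=(k\star w^-)_i(T_i^-,t)-(\Kop x)_i(1,t)
\]
defines the components of a bounded linear map $\mathcal F$ of $x(\cdot,t)\in L^2$.
With \eqref{eq:feedback}, conditions \eqref{eq:sys-bc1} and \eqref{eq:sff-bc1} coincide.
\hfill$\square$

\begin{remark}
	For $i>j$, property \eqref{eq:supp-m} is the additional normalization of $A_0^-$ described in \cite[Rem.~2]{Gehring2026}.
	Alternatively, $\Pi$ may be taken as the projection onto the entries with $i\le j$.
	Then still $k^\sharp=0$ and $\Pi a^-=0$, so Theorem~\ref{thm:main} follows in the same way.
	Since $\phi_i^-\le\phi_j^-$ for $i\le j$, this choice makes $x\mapsto\tilde x^-$ a Volterra transformation in $z$, as in \cite{Gehring2026}.
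\end{remark}

\section{Strict-feedback form for PDE-ODE systems}
\label{sec:po}

The second result of \cite{Gehring2026} concerns pure transport equations with an ODE at the unactuated boundary.
The transformation below is the one used there, written in closed form.
This lets an invariance argument replace the eigenvalue problem and the Hautus test.

\subsection{Problem statement}

With $\Lambda$ as in Section~\ref{sec:problem} and $\xi(t)\in\Rset^{n_0}$, consider
\begin{subequations}
	\label{eq:po}
	\begin{align}
		\label{eq:po-ode}
		\dot\xi(t)&=F\xi(t)+Bx^-(0,t)\\
		\label{eq:po-pde}
		\partial_tx(z,t)&=\Lambda(z)\partial_zx(z,t)\\
		\label{eq:po-bc0}
		x^+(0,t)&=Qx^-(0,t)+C\xi(t)\\
		\label{eq:po-bc1}
		x^-(1,t)&=Rx^+(1,t)+u(t).
	\end{align}
\end{subequations}

\begin{assumption}
	\label{ass:FB}
	$(F,B)$ is a controllable pair.
\end{assumption}

For a strict-feedback form, the ODE has to be moved to the end of the chain $u\to x^-\to x^+$ and has to remain controllable there.

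\subsection{Transformation into strict-feedback form}

Let $\bar F=F-B\QR C$ and denote the columns of $B\QR$ by $b_j$.
Define $N(z)$ and $\bar B$ by their columns
\[
	N_j(z)=\frac{e^{\bar F\phi_j^+(z)}b_j}{\lambda_j^+(z)},\qquad \bar B_j=e^{\bar FT_j^+}b_j .
\]

\begin{theorem}[PDE-ODE systems]
	Under Assumptions~\ref{ass:Q} and~\ref{ass:FB}, the invertible transformation $(\xi,x)\mapsto(\bar\xi,x)$ with $\bar\xi=\xi-\int_0^1Nx^+\,\dd z$ maps \eqref{eq:po} into the strict-feedback form consisting of \eqref{eq:po-pde}, \eqref{eq:po-bc1} and
	\begin{subequations}
		\begin{align}
			\label{eq:po-res-ode}
			\dot{\bar\xi}(t)&=\bar F\bar\xi(t)+\bar Bx^+(1,t)+BQ^\perp v(t)\\
			\label{eq:po-res-bc}
			x^+(0,t)&=Qx^-(0,t)+C\bar\xi(t)+{\textstyle\int_0^1}CNx^+\,\dd z .
		\end{align}
	\end{subequations}
	The pair $(\bar F,[\bar B,BQ^\perp])$ is controllable.
\end{theorem}

PROOF.
Equation \eqref{eq:po-res-bc} restates \eqref{eq:po-bc0}.
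By \eqref{eq:split} and \eqref{eq:po-bc0}, the ODE \eqref{eq:po-ode} reads
\[
	\dot\xi=\bar F\xi+B\QR x^+(0,t)+BQ^\perp v .
\]
Since $(N\Lambda^+)'=\bar FN$, integration by parts gives
\begin{multline*}
	\frac{\dd}{\dd t}\int_0^1Nx^+\,\dd z=\bar F\int_0^1Nx^+\,\dd z\\
	+B\QR x^+(0,t)-\bar Bx^+(1,t).
\end{multline*}
The difference of the two equations is \eqref{eq:po-res-ode}.

The reachable subspace of $(\bar F,[\bar B,BQ^\perp])$ is invariant under $\bar F$ and hence under $e^{-\bar FT_j^+}$.
It therefore contains every $b_j$, and thus the range of $B[\QR,Q^\perp]$, which is the range of $B$.
Consequently, it is also invariant under $F=\bar F+B\QR C$.
By Assumption~\ref{ass:FB}, it equals $\Rset^{n_0}$.
\hfill$\square$

\section{Concluding remarks}

The proof separates two tasks that the kernel equations of \cite{Gehring2026} perform together.
Removing the in-domain coupling is a Volterra problem in the spatial variable.
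It uses that the velocities are distinct and is independent of the boundary conditions.
Producing the triangular structure is a Volterra problem in travel time.
It uses the rank of $Q$ for one substitution and otherwise only the ordering of the travel times.
As a practical consequence, the kernel $K$ can be computed once for given $\Lambda$ and $A$, after which a change of the full-row-rank matrix $Q$ requires solving only convolution equations in one variable.

\end{document}
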